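# Gaussian concentration of the $L^1$ error of kernel density estimators for $\phi$-mixing random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ observations with a common density, taken at arbitrary sites of a random field on $\mathbb Z^d$. Assume that the $\phi$-mixing coefficient between a cube of radius $r$ and the exterior of the concentric cube of radius $2r$ is $O(r^{-\gamma})$ for some $\gamma>d$. We prove that the $L^1$ error of the kernel density estimator has Gaussian tails around its mean at the scale $n^{-1/2}$. The constant does not depend on the nonnegative kernel, the bandwidth, the density or the sites. The same holds for identically distributed observations with a dependency graph of bounded degree. Devroye's equivalence theorem and the relative stability of the estimator follow. For these fields, this answers a question of Lei and Wu. The proof rests on a compound Poisson approximation which is stable under exponential changes of measure.

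**Keywords:** kernel density estimator, random field, $\phi$-mixing, Hoeffding type inequality, compound Poisson approximation.

**AMS Mathematical Subject Classification:** 62G07, 60G60, 60E15.

## 1 Introduction

Let $(X_v)_{v\in\mathbb Z^d}$ be $\mathbb R^q$-valued random variables with a common unknown density $f$, observed on a set $V$ of $n$ sites. Given a kernel such that

(H1) $\quad K\ge0,\quad \int_{\mathbb R^q}K\,dx=1,$

and a bandwidth $h>0$, put $K_h=h^{-q}K(\cdot/h)$ and

$$f_n^*(x)=\frac1n\sum_{v\in V}K_h(x-X_v),\qquad J_n=\int_{\mathbb R^q}|f_n^*(x)-f(x)|\,dx.$$

For independent observations, Devroye [9] showed that weak, strong and exponential convergence of $J_n$ to zero are each equivalent to

(H2) $\quad h=h_n\to0,\quad nh_n^q\to\infty.$

He also showed that $J_n$ fluctuates by only $O(n^{-1/2})$, whatever $K$, $h$ and $f$ are [10, 11]. This is of smaller order than $\mathbb EJ_n$, so the mean error describes the actual error. Lei and Wu obtained the following version for dependent sequences.

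**Theorem 1.1** ([15]). *Let $d=1$ and $V=\{1,\dots,n\}$, and let $(X_v)$ be stationary with summable $\phi$-mixing coefficients. Under (H1),*

$$\mathbb P\big(|J_n-\mathbb EJ_n|>r/\sqrt n\big)\le2e^{-r^2/C},\qquad r>0,\tag{1.1}$$

*where $C$ depends only on the sum of the coefficients. If (H2) also holds, $J_n\to0$ exponentially.*

They asked how to extend these results to random fields. Their tool was Rio's inequality [17] for functions with bounded differences, and they identified its extension as the main difficulty.

Several related results are available for fields. Carbon, Hallin and Tran [5] gave sufficient conditions for $L^1$ consistency. Hoeffding's inequality for sums was extended by Dedecker [8] and Janson [12], but such an inequality does not imply (1.1); see Section 5. Bounded difference inequalities of the required strength are known under Dobrushin's uniqueness condition [13], under bounds on a coupling matrix [6], and for finitary codings with a moment condition on the coding volume [7]. From independence at a distance alone, less is available. For the square grid as dependency graph, the inequality of Zhang, Liu, Wang and Wang [18] has variance factor $n^{3/2}$, which gives $n^{-1/4}$ in place of $n^{-1/2}$ in (1.1).

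In this paper we prove (1.1) in every dimension under a polynomial mixing condition, without an extension of Rio's inequality. We make no assumption on joint densities, so observations at different sites may coincide with positive probability. For each $x$, we group the terms of $nf_n^*(x)$ into clusters, a term with a rarer value collecting a larger neighbourhood. The sum is then close to a compound Poisson variable. The main point is that it stays close to the same variable when the law of the field is exponentially tilted.

Declumping before a Poisson approximation is classical [1, 2]. Our interpolation by thinning comes from Barbour's approach to Stein's method [3], and the passage from tilted means to tails is as in Herbst's argument [14]. The multiscale clusters and the estimates under tilting are the new ingredients.

## 2 Main results

For $\sigma$-algebras $\mathcal A,\mathcal B$, let

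$$\phi(\mathcal A,\mathcal B)=\sup\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\mathcal A,\ \mathbb P(A)>0,\ B\in\mathcal B\}.$$

With $|\cdot|$ the maximum norm on $\mathbb Z^d$, define for $r>0$

$$\phi_r=\sup_{u\in\mathbb Z^d}\phi\big(\sigma(X_v:|v-u|>2r),\ \sigma(X_v:|v-u|\le r)\big).$$

We work under either of two hypotheses. In the second, the index set is any countable set.

(H3) $\phi_r\le C_\phi r^{-\gamma}$ for all $r>0$, where $\gamma>d$.

(H3′) There is a graph of maximal degree at most $D$ on the index set such that $(X_v)_{v\in A}$ and $(X_v)_{v\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them.

**Theorem 2.1.** *Let the $X_v$ have a common density $f$ and satisfy (H3) or (H3′). For every set $V$ of $n$ sites, every $K$ satisfying (H1) and every $h>0$,*

$$\mathbb P\big(|J_n-\mathbb EJ_n|>r/\sqrt n\big)\le2e^{-r^2/C},\qquad r>0.$$

*The constant $C$ depends only on $(d,\gamma,C_\phi)$ under (H3), and only on $D$ under (H3′).*

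**Theorem 2.2.** *Under the assumptions of Theorem 2.1, fix $K$, and let $J_n$ be computed from a set $V_n$ of $n$ sites and a bandwidth $h_n$. The following are equivalent:*

*(i) $J_n\to0$ in probability;*

*(ii) $J_n\to0$ almost surely;*

*(iii) $\limsup_n n^{-1}\log\mathbb P(J_n>\delta)<0$ for every $\delta>0$;*

*(iv) (H2) holds.*

*Moreover, $J_n/\mathbb EJ_n\to1$ in probability for every sequence $(h_n)$.*

Theorem 2.1 is a special case of a statement in which convolution plays no role. Let $(\mathcal X,dx)$ be a $\sigma$-finite measure space. Let $\kappa(x,y)\ge0$ be measurable, with $\int\kappa(x,y)\,dx=1$ for all $y\in\mathbb R^q$. Let $\psi_x:\mathbb R\to\mathbb R$ be a measurable family of convex 1-Lipschitz functions with $\int|\psi_x(0)|\,dx<\infty$. Put

$$F=\int_{\mathcal X}\psi_x\Big(\sum_{v\in V}\kappa(x,X_v)\Big)dx.$$

**Theorem 2.3.** *If the $X_v$ are identically distributed and satisfy (H3) or (H3′), then, with $C$ as in Theorem 2.1,*

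$$\mathbb P\big(|F-\mathbb EF|>r\sqrt n\big)\le2e^{-r^2/C},\qquad r>0.$$

**Remarks.**

(a) Stationarity is not assumed. Theorem 2.3 also covers the $L^1$ error of a histogram, the number of occupied cells of a partition, and the normalized volume of a union of equal balls centred at the observations.

(b) The range $\gamma>d$ is the one in which the bound in (H3) is summable over $\mathbb Z^d\setminus\{0\}$. It is thus the power law form of the assumption of Theorem 1.1. For $d=1$ our coefficient is two-sided, so Theorem 1.1 is not a special case.

(c) For $d\ge2$, a stationary field which is $\phi$-mixing with respect to arbitrary pairs of distant sets is finitely dependent [4], so it satisfies (H3). The usual non-uniform condition

$$\phi\big(\sigma(X_v:v\in A),\sigma(X_v:v\in B)\big)\le C\,\#B\,\operatorname{dist}(A,B)^{-s}$$

implies (H3) when $s>2d$. So does the exponential weak mixing property of Gibbs fields [16].

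## 3 Some inequalities for tilted $\phi$-mixing fields

We work in the setting of Theorem 2.3. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $(d,\gamma,C_\phi)$, or on $D$. Put

$$B(u,r)=\{v\in V:|v-u|\le r\},\qquad X_A=(X_v)_{v\in A},\qquad r_j=2^j.$$

Suppressing $x$ from the notation, write

$$a_v=\kappa(x,X_v),\qquad a(A)=\sum_{v\in A}a_v,\qquad \bar a=\mathbb Ea_v,\qquad T(y)=\mathbb P(a_v\ge y).$$

Then $\int a_v\,dx=\int\bar a\,dx=1$. We discard the null set of $x$ where $\bar a=\infty$. A prime refers to an independent copy $X'$ of the field, always with its original law, and $\mathbb E'$ integrates over $X'$ only.

A *$\theta$-tilt* is a probability $Q$ with $dQ/d\mathbb P$ proportional to $e^{G(X_V)}$, where $G$ changes by at most $\theta$ when one coordinate changes. In particular, $\mathbb P$ is a $\theta$-tilt. All our results follow from the next proposition.

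**Proposition 3.1.** *Assume (H3) or (H3′), and let $n^{-1/2}\le\theta\le1$. There are finite measures $\Pi_x$ on $(0,\infty)$ with*

$$\Pi_x[y,\infty)\gtrsim nT(y),\qquad y>0,\tag{3.1}$$

*such that, if $Z(x)$ is compound Poisson with jump measure $\Pi_x$, every $\theta$-tilt $Q$ satisfies*

$$\Big|\mathbb E_QF-\int\mathbb E\psi_x(Z(x))\,dx\Big|\lesssim\theta n.\tag{3.2}$$

In the rest of this section we assume (H3), and we fix $\theta\in[n^{-1/2},1]$ and a $\theta$-tilt $Q$.

### 3.1 The effect of a tilt

Given the sites outside $B(u,2r)$, the conditional law of $X_{B(u,r)}$ is almost surely within $\phi_r$ of its unconditional law in total variation. In particular, if $0\le g\le M$,

$$\mathbb E[g(X_w)\mid X_A]\le\mathbb Eg(X_w)+CM(1+\operatorname{dist}(w,A))^{-\gamma}.\tag{3.3}$$

Since $\gamma>d$, the sum over $w$ of the last term is $O(M\,\#A)$.

**Lemma 3.2.** *(a) Let $1\le R\le20\theta^{-1/d}$, and let $\xi\in[0,1]$ be a function of $X_{B(u,R)}$. Then*

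$$\mathbb E_Q\xi\lesssim\mathbb E\xi+R^{-\gamma}.$$

*(b) Let $0\le k\le i$ with $r_i\le20\theta^{-1/d}$, and put $Y=X_{V\setminus B(u,2r_i)}$. Let $\xi=g(X_{B(u,r_k)},Y)$ and $\xi'=g(X'_{B(u,r_k)},Y)$, where $|g|\le2$. Then almost surely*

$$\big|\mathbb E_Q[\xi\mid Y]-\mathbb E'\xi'\big|\lesssim r_i^{-\gamma}+\theta r_k^d\big(\mathbb E'|\xi'|+r_k^{-\gamma}\big).$$

*Proof.* (a) Given the sites outside $B(u,2R)$, the conditional density of $Q$ with respect to $\mathbb P$ is at most $\exp(\theta\,\#B(u,2R))\lesssim1$. The conditional $\mathbb P$-mean of $\xi$ is at most $\mathbb E\xi+\phi_R$.

(b) For $k\le l\le i$, let $\mathcal G_l$ be generated by the sites outside $B(u,2r_l)$. Then

$$\big|\mathbb E[\xi\mid\mathcal G_l]-\mathbb E'\xi'\big|\lesssim r_l^{-\gamma},\tag{3.4}$$

and the same holds with $|\xi|,|\xi'|$ in place of $\xi,\xi'$.

Obtain $G_l$ from $G$ by setting the coordinates in $B(u,2r_l)$ to zero. Let $\mathbb E_l$ be conditional expectation given $Y$ under the tilt by $G_l$. Since $G_i$ is a function of $Y$, (3.4) gives $|\mathbb E_i\xi-\mathbb E'\xi'|\lesssim r_i^{-\gamma}$.

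For $l<i$, both $G_l$ and $G_{l+1}$ are $\mathcal G_l$-measurable. In $\mathbb E_l\xi-\mathbb E_{l+1}\xi$ we may therefore replace $\xi$ by $\mathbb E[\xi\mid\mathcal G_l]-\mathbb E'\xi'$. The ratio of the two conditional densities is $1+O(\theta r_l^d)$, so

$$|\mathbb E_l\xi-\mathbb E_{l+1}\xi|\lesssim\theta r_l^{d-\gamma}.$$

These terms sum to $O(\theta r_k^{d-\gamma})$. Finally, $|G-G_k|\lesssim\theta r_k^d$ gives

$$\big|\mathbb E_Q[\xi\mid Y]-\mathbb E_k\xi\big|\lesssim\theta r_k^d\,\mathbb E_k|\xi|\lesssim\theta r_k^d\big(\mathbb E'|\xi'|+r_k^{-\gamma}\big).\qquad\square$$

### 3.2 Clusters

Put $\alpha=(\gamma+d)/2$ and $\beta=(3\gamma+d)/4$, so that $d<\alpha<\beta<\gamma$. Define the integer $L\ge0$ by

$$\theta r_L^\beta\le1<\theta r_{L+1}^\beta.$$

In particular, $r_L\le\theta^{-1/d}$.

The following construction is made separately for each $x$. The *level* $j(v)$ and the *weight* $m_v$ of a site are

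$$j(v)=\max\{0\le j\le L:\ T(a_v)\le r_j^{-2\alpha}\},\qquad m_v=\min\big(T(a_v)^{-1/2},1/\theta\big).$$

Both are functions of $X_v$. Since $\mathbb P(T(a_v)\le p)\le p$,

$$\mathbb P(j(v)\ge j)\le r_j^{-\gamma-d},\qquad\mathbb Em_v\le2.\tag{3.5}$$

Markov's inequality gives $a_vT(a_v)\le\bar a$. Hence

$$j(v)\le i<L\quad\Longrightarrow\quad m_v\lesssim r_i^\alpha\ \text{ and }\ a_v\lesssim\bar a\,r_i^{2\alpha}.\tag{3.6}$$

For every $i\le L$, the condition $j(v)\le i$ implies $m_v\lesssim r_i^\beta$.

Call $v$ a *candidate* for $u$ if $|u-v|\le r_{j(v)}$. Every site is a candidate for itself. The *leader* $\pi(u)$ is the candidate of highest level, the lexicographically first being chosen in case of a tie. The sets $\pi^{-1}(v)$ are the *clusters*. Put

$$\eta_v=a(\pi^{-1}(v)),\qquad \Pi_x=\sum_{v\in V}\mathbb P(\eta_v\in\cdot\,)\quad\text{on }(0,\infty).\tag{3.7}$$

Thus $\sum_v\eta_v=a(V)$, and $\Pi_x$ does not depend on $Q$.

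**Lemma 3.3.** *The measures (3.7) satisfy (3.1).*

*Proof.* Let $p=T(y)>0$, and call $u$ large if $a_u\ge y$. Take $R=(C_1/p)^{1/d}$ with $C_1\ge1$. By (3.5), the probability that $u$ has a candidate $v$ with $r_{j(v)}>R$ is $O(R^{-\gamma})=O(p/C_1)$. Choose $C_1$ so that this is at most $p/4$. Outside this event, the cluster of $u$ lies in $B(u,2R)$.

By (3.3), given that $u$ is large, the mean number of large sites in $B(u,2R)$ is at most a constant $C_2$. So with probability at least $p/2$, the site $u$ is large and its cluster has at most $4C_2$ large sites. The mean number of clusters containing a large site is therefore at least $np/(8C_2)$. Each of them has $\eta_v\ge y$. $\square$

Say that $v$ *reaches* $u$ if $|u-v|\le10r_{j(v)}$. The *height* $\ell(u)$ is the highest level of a site that reaches $u$. Note that

$$\ell(u)\le i\quad\Longrightarrow\quad j(w)\le i\ \text{ for all }w\in B(u,20r_i).\tag{3.8}$$

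For $0\le i\le L$, define

$$M_i(u)=\min\Big(1,\ \theta\sum_{w\in B(u,20r_i)}m_w1_{\{j(w)\le i\}}\Big),\qquad\delta_i=\theta r_i^{\beta-\gamma},$$

and the events

$$\mathcal E_i(u)=\{\text{some }v\text{ with }|v-u|>r_i\text{ reaches }u\},\qquad\mathcal C_i(u)=\{M_i(u)>\theta r_{i+1}^\beta\}.$$

**Lemma 3.4.** *For $u\in V$ and $0\le i\le L$,*

$$\mathbb E_Q\int a_u1_{\mathcal E_i(u)}\,dx\lesssim r_i^{-\gamma},\tag{3.9}$$

$$\mathbb E_Q\int a_u1_{\{j(u)\le i\}}1_{\mathcal E_i(u)\cup\mathcal C_i(u)}M_i(u)\,dx\lesssim\delta_i,\tag{3.10}$$

$$\mathbb E_Q\int\bar a\,1_{\{\ell(u)=i\}\cup\mathcal C_i(u)}M_i(u)\,dx\lesssim\delta_i.\tag{3.11}$$

*Proof.* The three integrals lie in $[0,1]$ and are functions of $X_{B(u,20r_L)}$. Also $r_L^{-\gamma}\lesssim\min(r_i^{-\gamma},\delta_i)$. By Lemma 3.2(a), we may assume $Q=\mathbb P$.

For each $x$, (3.5) and a union bound give

$$\mathbb P(\mathcal E_i(u))+\mathbb P(\ell(u)=i)\lesssim r_i^{-\gamma}.$$

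The event $\mathcal E_i(u)$ depends only on sites outside $B(u,r_i)$. Replacing $X_u$ by $X'_u$ in the integral in (3.9) thus changes its mean by at most $\phi_{r_i/2}$. The new mean is $\int\bar a\,\mathbb P(\mathcal E_i(u))\,dx$. This proves (3.9), and also bounds the contributions to (3.10) and (3.11) from the complement of $\mathcal C_i(u)$.

The event $\mathcal C_L(u)$ is empty. For $i<L$, let $\Sigma$ be the sum in the definition of $M_i(u)$. Expand $\Sigma^{k+1}$, and apply (3.3) to the last factor of each product, conditionally on the other $k$ sites. By (3.5) and (3.6),

$$\mathbb E\Sigma^{k+1}\lesssim(r_i^d+kr_i^\alpha)\,\mathbb E\Sigma^k.$$

Hence $\mathbb P(\mathcal C_i(u))\le C_kr_i^{-k(\beta-\alpha)}$ for every $k$. By (3.6), the integrands in (3.10) and (3.11) are $O(\bar a\,\theta r_i^{d+3\alpha})$. A large fixed $k$ finishes the proof. $\square$

Order each cluster by increasing distance from its leader, with lexicographic ties. Let $z_u$ be the sum of $a_w$ over the predecessors $w$ of $u$ in its cluster. The *type* of $u$ is

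$$\tau_u=(a_u,z_u,\ell(u)).$$

**Lemma 3.5.** *Let $0\le i\le L$. Let $\Gamma(\tau)$ be a measurable function of $\tau=(a,z,\ell)$, of $x$, and of $X_{V\setminus B(u,8r_i)}$, with $|\Gamma(\tau)|\le a$. Then*

$$\Big|\mathbb E_Q\mathbb E'\int\big(\Gamma(\tau_u)-\Gamma(\tau'_u)\big)dx\Big|\lesssim\theta+(i+1)r_i^{-\gamma}.$$

*Proof.* Let $\tau_u^k$ be the type computed using only the sites of $B(u,4r_k)$, with their levels unchanged. We claim that $\tau_u^k=\tau_u$ outside $\mathcal E_k(u)$.

Indeed, all sites that reach $u$ then lie in $B(u,r_k)$. So the height and the leader of $u$ are unchanged, and its possible predecessors lie in $B(u,2r_k)$. Let $v$ be a candidate for some $w\in B(u,2r_k)$. If $j(v)\ge k$, then $v$ reaches $u$, so $v\in B(u,r_k)$. If $j(v)<k$, then $v\in B(u,3r_k)$. Thus the leader of $w$ is also unchanged, which proves the claim.

By (3.9) for $Q$ and for $\mathbb P$, we may replace $\tau_u$ by $\tau_u^i$ in both copies, at cost $O(r_i^{-\gamma})$. Write $\int\Gamma(\tau_u^i)\,dx=\sum_{k=0}^i\xi_k$, where

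$$\xi_0=\int\Gamma(\tau_u^0)\,dx,\qquad\xi_k=\int\big(\Gamma(\tau_u^k)-\Gamma(\tau_u^{k-1})\big)dx\quad(k\ge1).$$

We have $|\xi_k|\le2$. Since $\tau_u^k=\tau_u^{k-1}$ outside $\mathcal E_{k-1}(u)$, (3.9) gives $\mathbb E'|\xi'_k|\lesssim r_k^{-\gamma}$. Lemma 3.2(b), with indices $k+2$ and $i+2$, bounds the $k$-th difference by $O(r_i^{-\gamma}+\theta r_k^{d-\gamma})$. Sum over $k$. $\square$

## 4 Proofs of the main results

### 4.1 Proof of Proposition 3.1 under (H3)

By Lemma 3.3, only (3.2) remains. The proof has four steps.

**Step 1. Interpolation.** For $0\le t\le1$, let $Z_t$ be compound Poisson with jump measure $(1-t)\Pi_x$, and put $\Psi(w)=\mathbb E\psi_x(w+Z_t)$. This function is convex and 1-Lipschitz.

Let $(I_v)$ be independent Bernoulli variables of parameter $t$. Write $\mathbf E$ for expectation when $X$ has law $Q$ and $X$, $X'$, $I$ are independent. Put

$$W=\sum_vI_v\eta_v,\qquad W_u=W-I_{\pi(u)}\eta_{\pi(u)},$$

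and, for $\tau=(a,z,\ell)$,

$$\Delta(\tau,w)=\Psi(w+z+a)-\Psi(w+z).$$

The sum of $\Delta(\tau_u,w)$ over $u\in\pi^{-1}(v)$ telescopes to $\Psi(w+\eta_v)-\Psi(w)$. Differentiating in the Bernoulli parameter and in the Poisson intensity therefore gives

$$\frac d{dt}\mathbf E\Psi(W)=\sum_{u\in V}\mathbf E\big[\Delta(\tau_u,W_u)-\Delta(\tau'_u,W)\big].$$

The quantity $\mathbf E\Psi(W)$ equals $\mathbb E\psi_x(Z(x))$ at $t=0$ and $\mathbb E_Q\psi_x(a(V))$ at $t=1$. Since $|\Delta(\tau,w)|\le a$, Fubini's theorem applies. It is enough to prove that, for $t<1$ and $c_t=(1-t)^{-1/2}$,

$$\Big|\sum_u\mathbf E\int\big[\Delta(\tau_u,W_u)-\Delta(\tau'_u,W)\big]dx\Big|\lesssim c_t\theta n.\tag{4.1}$$

Let $\omega(y)=\sup_w[\Psi_+'(w+y)-\Psi_+'(w)]$, where $\Psi_+'$ is the right derivative. The function $\omega$ is nondecreasing, subadditive and at most 2. Moreover,

$$0\le\Delta(\tau,w+y)-\Delta(\tau,w)\le\min\big(a\,\omega(y),\ y\,\omega(a)\big),\qquad y\ge0.\tag{4.2}$$

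The second derivative of $\psi_x$ is a positive measure of mass at most 2, so

$$\omega(y)\le2\sup_s\mathbb P\big(Z_t\in[s,s+y)\big).$$

The jumps of $Z_t$ of size at least $y$ are the first $N$ terms of an i.i.d. sequence, where $N$ is Poisson with mean $(1-t)\Pi_x[y,\infty)$. Given this sequence and the smaller jumps, at most one value of $N$ puts $Z_t$ in $[s,s+y)$. A Poisson law of mean $\Lambda$ has all its atoms of size $O(\Lambda^{-1/2})$. Hence (3.1) gives $\omega(y)\lesssim c_t(nT(y))^{-1/2}$. As $\theta\ge n^{-1/2}$, subadditivity yields

$$\omega(a(A))\lesssim c_t\min\Big(1,\ \theta\sum_{w\in A}m_w\Big),\qquad A\subset V.\tag{4.3}$$

The same bound holds for the primed copy.

Let $W_u^i$ be the sum $W$ recomputed after deleting the sites of $B(u,8r_i)$, with the same levels and the same $I_v$. It depends only on $x$, $I$ and $X_{V\setminus B(u,8r_i)}$. The deletion can change the contribution of $w$ only if $w$ belongs to

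$$A_u^i=\{w:\ w\in B(u,8r_i)\text{ or }\pi(w)\in B(u,8r_i)\}.$$

If $\ell(u)\le l\le L$ and $i\le l+1$, then by (3.8) the set $A_u^i$ lies in $B(u,17r_l)$, and its sites have level at most $l$. Consequently there is a constant $C_0$ such that

$$\omega(a(A_u^i))\le C_0c_tM_l(u)\qquad\text{if }\ell(u)\le l\le L,\ i\le l+1.\tag{4.4}$$

**Step 2. Deleting a neighbourhood in the first term.** We show that

$$\sum_u\mathbf E\int\big|\Delta(\tau_u,W_u)-\Delta(\tau_u,W_u^{\ell(u)})\big|dx\lesssim c_t\theta n.\tag{4.5}$$

Let $j=\ell(u)$ and $v=\pi(u)$. The cluster of $u$ lies in $B(u,2r_j)$, so it contributes to neither $W_u$ nor $W_u^j$. Therefore

$$|W_u-W_u^j|\le a\big(A_u^j\setminus\pi^{-1}(v)\big),\qquad A_u^j\subset B(u,9r_j).$$

If $\mathcal E_j(u)$ occurs, (4.2) and (4.4) bound the integrand by $C_0c_ta_uM_j(u)$. By (3.10) and $\sum_j\delta_j\lesssim\theta$, these terms contribute $O(c_t\theta n)$.

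Otherwise call $u$ *central*. Every site of level $j$ that reaches $u$ is then a candidate for $u$. So $v$ has level $j$ and is the lexicographically first such site.

Consider $w\in A_u^j\setminus\pi^{-1}(v)$. Every candidate for $w$ of level at least $j$ reaches $u$. If $v$ were a candidate for $w$, it would thus be the leader of $w$. It follows that $r_j<|w-v|\le10r_j$, so $\mathcal E_j(w)$ occurs. Hence

$$|W_u-W_u^j|\le y_v:=\sum_{w\in B(v,10r_j)}a_w1_{\{j(w)\le j\}}1_{\mathcal E_j(w)}.$$

The number $s=W_u$ is the same for all sites of the cluster, and $\Delta$ is nondecreasing in its second argument. The total contribution of the central sites of $\pi^{-1}(v)$ is therefore at most

$$\sum_{u\in\pi^{-1}(v)}\big[\Delta(\tau_u,s+y_v)-\Delta(\tau_u,s-y_v)\big]\le2y_v\,\omega(\eta_v),$$

where we telescoped the sum. For $w\in B(v,10r_j)$, the cluster lies in $B(w,11r_j)$ and its sites have level at most $j$. So $\omega(\eta_v)\lesssim c_tM_j(w)$ by (4.3).

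Two distinct leaders of central sites of height $j$ are more than $9r_j$ apart. Otherwise each would reach the central site of the other, and each would precede the other lexicographically. Each pair $(w,j)$ is thus counted $O(1)$ times, and all central sites together contribute

$$O\Big(c_t\sum_w\sum_{j=0}^La_w1_{\{j(w)\le j\}}1_{\mathcal E_j(w)}M_j(w)\Big).$$

A second use of (3.10) proves (4.5).

**Step 3. Deleting a neighbourhood in the second term.** We show that

$$\sum_u\mathbf E\int\big|\Delta(\tau'_u,W)-\Delta(\tau'_u,W_u^{\ell'(u)})\big|dx\lesssim c_t\theta n.\tag{4.6}$$

On $\{\ell'(u)=j\}$, the second bound in (4.2), together with (4.3), shows that the integrand is $O(c_t\theta\,m'_u\,a(A_u^j))$. On this event $j'(u)\le j$, and some $v\in B(u,10r_j)$ has $j'(v)=j$. Conditioning on $X'_v$ and using (3.3) and (3.5), we get, uniformly in $x$ and $u$,

$$\mathbb E'\big[m'_u1_{\{\ell'(u)=j\}}\big]\lesssim r_j^{-\gamma-d}\sum_{v\in B(u,10r_j)}\big(1+r_j^\beta(1+|u-v|)^{-\gamma}\big)\lesssim r_j^{\beta-\gamma-d}.$$

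Each $w$ belongs to $A_u^j$ for only $O(r_j^d)$ sites $u$. Hence $\sum_u\int a(A_u^j)\,dx\lesssim nr_j^d$. By the independence of $X$ and $X'$, the left side of (4.6) is $O(c_t\theta n\sum_jr_j^{\beta-\gamma})$, as required.

**Step 4. Decoupling.** Fix $u$. For $\tau=(a,z,\ell)$, write $\Delta(\tau,W_u^\ell)=\sum_{i=0}^L\Gamma_i(\tau)$, where

$$\Gamma_L(\tau)=\Delta(\tau,W_u^L),\qquad\Gamma_i(\tau)=1_{\{\ell\le i\}}\big[\Delta(\tau,W_u^i)-\Delta(\tau,W_u^{i+1})\big]\quad(i<L).$$

Given $I$, the function $\Gamma_i$ depends on the field only through $X_{V\setminus B(u,8r_i)}$. Lemma 3.5, applied conditionally on $I$, gives

$$\Big|\mathbf E\int\big[\Gamma_L(\tau_u)-\Gamma_L(\tau'_u)\big]dx\Big|\lesssim\theta+(L+1)r_L^{-\gamma}\lesssim\theta.$$

For $i<L$, let $\bar\Gamma_i(\tau)$ be $\Gamma_i(\tau)$ truncated at $\pm C_0c_t\theta r_{i+1}^\beta a$. Lemma 3.5 gives

$$\sum_{i<L}\Big|\mathbf E\int\big[\bar\Gamma_i(\tau_u)-\bar\Gamma_i(\tau'_u)\big]dx\Big|\lesssim c_t\theta\sum_{i<L}r_i^\beta\big(\theta+(i+1)r_i^{-\gamma}\big)\lesssim c_t\theta,$$

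because $\theta r_L^\beta\le1$ and $\beta<\gamma$.

It remains to bound the truncation errors. We have $|W_u^i-W_u^{i+1}|\le a(A_u^{i+1})$. By (4.2) and (4.4), for every $\tau$,

$$|\Gamma_i(\tau)|\le C_0c_t\,a\,M_{\max(i,\ell(u))}(u).$$

So truncation has no effect when $\ell(u)\le i$ and $\mathcal C_i(u)$ fails. Also $\Gamma_i(\tau_u)=0$ when $\ell(u)>i$. Therefore

$$|\Gamma_i-\bar\Gamma_i|(\tau_u)\lesssim c_ta_u1_{\{j(u)\le i\}}1_{\mathcal C_i(u)}M_i(u),$$

$$|\Gamma_i-\bar\Gamma_i|(\tau'_u)\lesssim c_ta'_u\Big(1_{\mathcal C_i(u)}M_i(u)+\sum_{l=i+1}^L1_{\{\ell(u)=l\}}M_l(u)\Big).$$

By (3.10) and (3.11), both have integrated mean $O(c_t\delta_i)$. Summing over $i$, we conclude that

$$\Big|\mathbf E\int\big[\Delta(\tau_u,W_u^{\ell(u)})-\Delta(\tau'_u,W_u^{\ell'(u)})\big]dx\Big|\lesssim c_t\theta.$$

With (4.5) and (4.6), this proves (4.1). $\square$

### 4.2 Proof of Proposition 3.1 under (H3′)

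One scale suffices here. Balls now refer to the dependency graph restricted to $V$, and the weights $m_v$ are defined as before.

Fix an order on $V$. Rank the sites by decreasing $a_v$, breaking ties by this order. Let $\pi(u)$ be the site of highest rank in $B(u,1)$. Define $\eta_v$ and $\Pi_x$ by (3.7). Order each cluster by the fixed order, and put $\tau_u=(a_u,z_u)$, which is a function of $X_{B(u,3)}$.

A cluster has at most $D+1$ sites, so (3.1) holds. The interpolation of Step 1 and the bounds (4.2) and (4.3) remain valid, and we must prove (4.1).

Under $\mathbb P$, the vector $X_{B(u,r)}$ is independent of the sites outside $B(u,r+1)$. Hence, for $r\le6$, its conditional law under $Q$ given those sites has density $1+O(\theta)$ with respect to its $\mathbb P$-law. Let $W_u^*$ be $W$ recomputed after deleting $B(u,4)$. It follows that

$$\mathbf E\int\big[\Delta(\tau_u,W_u^*)-\Delta(\tau'_u,W_u^*)\big]dx=O(\theta).$$

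The deletion affects only sites of $B(u,5)$. Changing their contributions one at a time gives

$$|\Delta(\tau'_u,W)-\Delta(\tau'_u,W_u^*)|\lesssim c_t\theta\,a'_u\sum_{w\in B(u,5)}m_w,$$

$$|\Delta(\tau_u,W_u)-\Delta(\tau_u,W_u^*)|\lesssim c_t\theta\sum_{w\in B(u,5),\ \pi(w)\ne\pi(u)}\min(a_um_w,\ a_wm_u).$$

The first right side has mean $O(c_t\theta\bar a)$.

In the second, suppose that $\pi(w)$ outranks $\pi(u)$. Then $\pi(w)\notin B(u,1)$, and $m_w\le m_{\pi(w)}$. The corresponding term is at most

$$\sum_{v\in B(u,6)\setminus B(u,1)}a_um_v.$$

In each product the two factors are independent under $\mathbb P$, so the $Q$-mean of this sum is $O(\bar a)$. The opposite case is symmetric in $u$ and $w$. Integrating in $x$ and summing over $u$ proves (4.1). $\square$

### 4.3 Proof of Theorems 2.3 and 2.1

Changing one observation changes $F$ by at most 2. So the probability $Q_\lambda$ with density proportional to $e^{\lambda F}$ is a $2|\lambda|$-tilt.

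If $2|\lambda|\le1$, apply (3.2) to both $Q_\lambda$ and $\mathbb P$, with $\theta=\max(2|\lambda|,n^{-1/2})$. This gives

$$|\mathbb E_{Q_\lambda}F-\mathbb EF|\lesssim|\lambda|n+\sqrt n.$$

For $2|\lambda|>1$ the same bound holds, because $F$ has oscillation at most $2n$.

Now $\mathbb E_{Q_\lambda}F-\mathbb EF$ is the derivative of $\log\mathbb Ee^{\lambda(F-\mathbb EF)}$. Hence

$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C_3(\lambda^2n+|\lambda|\sqrt n)\le C_4\lambda^2n+\tfrac12.$$

Chernoff's bound gives $\mathbb P(|F-\mathbb EF|>r\sqrt n)\le4e^{-r^2/(4C_4)}$. A probability is at most its square root, so Theorem 2.3 holds with $C=8C_4$.

For Theorem 2.1, take $\kappa(x,y)=K_h(x-y)$ and $\psi_x(s)=|s-nf(x)|$. Then $F=nJ_n$. $\square$

### 4.4 Proof of Theorem 2.2

Keep this choice of $\kappa$ and $\psi_x$, so that $\bar a=K_h*f$.

**Step 1. Sufficiency of (H2).** Suppose first that $K$ is bounded. By (3.3), or directly under (H3′),

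$$\operatorname{Var}f_n^*(x)\lesssim\frac{\|K\|_\infty\,\bar a(x)}{nh^q}.$$

Under (H2), the integral of $\mathbb E|f_n^*-\bar a|$ over any fixed ball therefore tends to zero, by the Cauchy–Schwarz inequality. Outside the ball, use $\mathbb E|f_n^*-\bar a|\le2\bar a$. Since $\bar a\to f$ in $L^1$, we obtain $\mathbb EJ_n\to0$.

Replacing $K$ by another kernel $\tilde K$ changes $J_n$ by at most $\|K-\tilde K\|_1$. The conclusion thus extends to every $K$ satisfying (H1). Theorem 2.1 now gives (iv)⇒(iii). The implications (iii)⇒(ii)⇒(i) are immediate.

**Step 2. Two lower bounds for the mean error.** Fix $\zeta\ne0$ with $\hat f(\zeta)\ne0$. By Jensen's inequality,

$$\mathbb EJ_n\ge\|K_h*f-f\|_1\ge|\hat f(\zeta)|\big(1-|\hat K(h\zeta)|\big).\tag{4.7}$$

Since $K$ is a density, the right side is bounded away from zero on $h\ge h_0$, for every $h_0>0$.

Next use Proposition 3.1 with $\theta=n^{-1/2}$ and $Q=\mathbb P$. Fix $y>0$ and put $\Lambda=\Pi_x[y,\infty)$. The difference of two independent copies of $Z(x)$ is a sum of jumps with independent random signs. The number $N$ of these jumps of size at least $y$ is Poisson with mean $2\Lambda$. By Khintchine's and Hölder's inequalities,

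$$\mathbb E|Z(x)-nf(x)|\gtrsim y\,\mathbb E\sqrt N\ge y\,\frac{(\mathbb EN)^{3/2}}{(\mathbb EN^2)^{1/2}}\gtrsim y\min(\Lambda,\sqrt\Lambda).$$

Choose $b>0$ so that $S=\{K\ge b\}$ has positive volume $|S|$, and take $y=bh^{-q}$. Then $T(y)=h^q|S|\,\tilde f_h(x)$, where $\tilde f_h$ is the convolution of $f$ with the uniform density on $hS$. By concavity,

$$\int\min\big(\tilde f_h,\tilde f_h^{1/2}\big)dx\ge\int\min\big(f,f^{1/2}\big)dx>0.$$

So (3.1) and (3.2) give, with $c>0$ independent of $n$ and $h$,

$$\mathbb EJ_n\ge c\min\big(1,(nh^q)^{-1/2}\big)-Cn^{-1/2}.\tag{4.8}$$

**Step 3. Conclusion.** If (i) holds, then $\mathbb EJ_n\to0$, because $J_n\le2$. Then (4.7) forces $h_n\to0$, and (4.8) forces $nh_n^q\to\infty$. This proves (i)⇒(iv).

Finally, use (4.8) for $h\le h_0$ and (4.7) for $h>h_0$, with $h_0$ arbitrarily small. This shows that $\sqrt n\,\mathbb EJ_n\to\infty$ for every sequence $(h_n)$. Theorem 2.1 then gives $J_n/\mathbb EJ_n\to1$ in probability. $\square$

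## 5 Concluding remarks

Lei and Wu observed that a uniform exponential inequality for the frequencies $n^{-1}\sum_v1_A(X_v)$ suffices for exponential consistency. The following example shows that it does not suffice for (1.1). It also shows that the inner cube in (H3) cannot be replaced by a single site.

Let $(\xi_v)$ be uniform on $[0,1]$, let $(\varepsilon_v)$ and $\varepsilon$ be fair bits, and let all these variables be independent. Put

$$X_v=\xi_{v+\varepsilon\varepsilon_ve_1},\qquad e_1=(1,0,\dots,0).$$

Given $\varepsilon$, this field is 1-dependent with uniform marginals. Hence each $X_v$ is independent of the family of sites at distance at least 2, and the frequencies satisfy a Hoeffding inequality uniformly in $A$.

Take $V$ a cube, $K=1_{[0,1]}$ and $h=1/n$. Then $f_n^*$ is integer valued, so $J_n$ is twice the length of $\{x\in[0,1]:f_n^*(x)=0\}$. The sample has $n$ distinct values if $\varepsilon=0$, and $(3/4+o_{\mathbb P}(1))n$ distinct values if $\varepsilon=1$. The two conditional means of $J_n$ therefore tend to $2e^{-1}$ and $2e^{-3/4}$. Thus $J_n-\mathbb EJ_n$ does not even tend to zero in probability.

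Our proof uses the strict inequality $\gamma>d$ to separate the exponents $d<\alpha<\beta<\gamma$. We do not know whether $\sum_rr^{d-1}\phi_r<\infty$ alone is enough, and we do not claim that the exponent $d$ is optimal. Nonnegativity of the kernel is used in Steps 1 and 2 of Section 4.1, so signed kernels are not covered.
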